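# Probe and Adjust in Signaling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Probe and adjust learns to signal in Lewis signaling games, and it has been suggested that common interest lets it do so in many larger games. I consider acyclic networks of fully informed senders, relays and receivers, played in strategic form with a small probe rate. I characterize the networks on which the rule learns to signal in every game where perfect signaling is possible. With one receiver, they are the networks that become series-parallel when the senders are merged. With several receivers there is exactly one further obstruction. The failure can be almost complete: there are games with one sender, one receiver and a perfectly communicating strict equilibrium in which the long-run rate of success is arbitrarily close to zero.

## 1 Introduction

How much intelligence does it take to set up a system of communication? Lewis (1969) explained signaling conventions by appeal to agents who reason about one another. Later work has asked how much of this reasoning can be dispensed with (Skyrms 2010). The answer depends on the adaptive process. The replicator dynamics, for instance, can settle on partial pooling equilibria (Huttegger 2007; Pawlowitsch 2008). It is therefore striking that a rule as crude as *probe and adjust* succeeds. An agent who follows it occasionally tries a random strategy, and goes back if her payoff drops.

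Huttegger, Skyrms and Zollman (2013) explain this success by a property of the game. From every profile of a Lewis signaling game, perfect communication can be reached by unilateral changes that never hurt the player who makes them. They prove that when such paths lead from every profile to a strict equilibrium, probe and adjust spends nearly all its time at strict equilibria. They go on to say that signaling chains, and variants with several senders and receivers, have the same structure. They expect common interest to produce it in many more games of information transfer.

This paper determines how far that expectation holds for networks that pass information about a state from fully informed senders, through relays, to receivers. Common interest turns out not to be enough. Probe and adjust learns to signal in all solvable games on a network if and only if the network avoids two obstructions, which I call the *bridge* and the *fork* (Theorem 9). The same condition decides whether all strict equilibrium sets of these games are efficient.

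One might hope that the obstructions only create rare exceptions. They can instead dominate the process. On a long chain of bridges, with suitable signal sets and state probabilities, the long-run payoff is arbitrarily close to zero, even if play starts at a strict equilibrium with perfect communication (Theorem 11).

Section 2 describes the learning rule. Section 3 introduces signaling networks and proves the positive result. Sections 4 and 5 treat the bridge and the fork, and Section 6 shows that there are no other obstructions. Section 7 concerns chains of bridges. The conclusion discusses related work and the limits of the analysis.

## 2 Probe and Adjust

Consider a finite game in which $N\ge2$ players share a payoff function $u$. Fix $0<q<1$ and a probe rate $0<\varepsilon<1$. Let $a_n$ be the profile played in period $n$. The rule of Huttegger et al. (2013), here started from any fixed initial distribution, is as follows.

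*Probe:* A player who did not probe in the previous period repeats her strategy with probability $1-\varepsilon$. With probability $\varepsilon$ she probes, drawing a strategy uniformly at random. Players randomize independently.

*Adjust:* A player who probed in period $n$ adjusts in period $n+1$. She keeps the new strategy if $u(a_n)>u(a_{n-1})$ and returns to the old one if $u(a_n)<u(a_{n-1})$. After a tie she returns with probability $q$.

A *weakly better reply* is a unilateral change that does not lower $u$. A *closed class* is a minimal nonempty set of profiles that is closed under weakly better replies. The payoff is constant on a closed class, and its members are Nash equilibria.

Two transition matrices govern the process when $\varepsilon$ is small. Under $Q$, one uniformly chosen player probes and adjusts while the others stay put. The recurrent classes of $Q$ are the closed classes. Since $Q$ has a positive diagonal, $Q^\infty=\lim Q^n$ exists. Under $R$, two different players probe and adjust, either simultaneously or in consecutive periods. All $\binom N2+N(N-1)$ such patterns are equally likely.

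Consecutive probes cause mistakes, because the second player compares her payoff with one that the first has disturbed. In particular:

$(*)$ Fix a profile, two players and a strategy for each. Let them probe these strategies consecutively, the one whose unilateral deviation pays weakly less going first. Then at least one of the two strategies is kept with probability at least $1-q$.

Indeed, if the first player goes back, the second sees no drop in her payoff.

The law of $a_n$ converges to a distribution $\mu_\varepsilon$, as the next proof shows. A *limit distribution* is an accumulation point of $\mu_\varepsilon$ as $\varepsilon\to0$.

**Lemma 1** *Every limit distribution $\pi$ satisfies $\pi=\pi Q^\infty=\pi RQ^\infty$.*

*Proof.* The last two profiles and the set of current probers form a finite Markov chain. Call a period *quiet* if nobody probes. Two quiet periods lead to a state that can repeat itself. So every recurrent class is aperiodic, and the chain converges to a stationary law.

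Under this law, let $\nu$ be the distribution of the profile given that the period is quiet. Then $\nu=\mu_\varepsilon+O(\varepsilon)$, and $\nu$ is stationary for the chain observed in quiet periods. The timing of probes does not depend on the profile, so that chain has transition matrix
$$\theta_0I+\theta_1Q+\theta_2R+O(\varepsilon^3),$$
where $\theta_i$ is of exact order $\varepsilon^i$ and $\theta_0+\theta_1+\theta_2=1-O(\varepsilon^3)$. Stationarity gives $\nu Q=\nu+O(\varepsilon)$. Multiplying the stationarity equation by $Q^\infty$ gives $\nu RQ^\infty=\nu Q^\infty+O(\varepsilon)$. Let $\varepsilon\to0$. □

## 3 Signaling Networks

A *signaling network* is a finite acyclic directed graph without isolated vertices. Parallel links are allowed. The vertices are the players. Those without incoming links are *senders*, those without outgoing links are *receivers*, and the others are *relays*.

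A *game on the network* specifies $M\ge2$ states, a positive prior $p$, and a finite nonempty set of signals for each link. A link with just one signal is *silent*. The *word* that a player hears is the state if she is a sender, and the tuple of her incoming signals otherwise. A strategy of a sender or relay assigns to each word a signal for each outgoing link. A strategy of a receiver assigns to each word an act, and acts are identified with states.

A state *succeeds* if all receivers choose it when it occurs. The common payoff is the total probability of the successful states. As in Huttegger et al. (2013), players probe whole strategies and observe expected payoffs.

A *signaling system* is a profile with payoff 1, and a game is *solvable* if it has one. A *trap* is a closed class with payoff below 1. Probe and adjust *learns to signal* if every limit distribution is concentrated on signaling systems. Equivalently, for every $\delta>0$ and all sufficiently small $\varepsilon$, the profile $a_n$ is a signaling system with probability at least $1-\delta$ for all large $n$.

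The first part of the next lemma is essentially Theorem 4 of Huttegger et al. (2013), with closed classes in place of strict equilibria.

**Lemma 2** *(a) If there is no trap, probe and adjust learns to signal.*

*(b) Suppose there is a trap, and that at every signaling system some relay can unilaterally reduce the payoff to 0. Then probe and adjust does not learn to signal.*

*Proof.* Part (a) follows from $\pi=\pi Q^\infty$. For (b), let $b$ belong to a trap. Since $\pi=\pi RQ^\infty$, it suffices to show that $RQ^\infty(a,b)>0$ for every signaling system $a$.

Starting at $a$, let the relay probe a strategy with payoff 0. While she goes back, let a receiver probe a strategy that shifts his acts cyclically, so that he is always wrong. He sees a tie and may keep it. It remains to reach $b$ by weakly better replies.

If he is the only receiver, he switches to a constant strategy. The other players now have no effect on the payoff and can adopt their strategies in $b$. He can then adopt his, because $b$ is a Nash equilibrium.

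If there is a second receiver, she switches to a constant act, and he then switches to a different constant act. The payoff stays 0 while all other players adopt their strategies in $b$. The two receivers follow. The first of these moves starts from payoff 0, and the second ends at a Nash equilibrium. □

Say that a player *controls* a receiver if that receiver's act is a function of the player's word, the function being fixed by the strategies of the player and of those downstream of her. Such a player hears different words in different successful states.

A *hub* is a sender, or a player who, for some receiver, lies on every path from the senders to that receiver. Receivers are hubs, and every hub other than a sender controls a receiver. A relay who is not a hub *serves* the hub $v$ if she has a path to $v$ with no hub in its interior. She is *shared* if she serves at least two hubs.

Suppose that no relay is shared, and let $v$ be a hub other than a sender. The *feeder* of $v$ consists of the links that end at $v$ or at a relay serving $v$. The hubs at which these links start are merged into one source. The feeder is then an acyclic graph with one source and the single sink $v$. Every link belongs to exactly one feeder.

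A graph with one source and one sink is *series-parallel* if it can be built from single links by two operations. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks.

**Definition** A signaling network is *tame* if no relay is shared and every feeder is series-parallel.

Chains and trees are tame when their links all point toward one receiver or away from one sender. So are all networks without relays, such as those of Barrett (2007). If there is only one receiver, the hubs other than the senders occur in the same order on every path from a sender to him. No relay is shared, and the feeders are arranged in series. Such a network is tame exactly when merging its senders makes it series-parallel.

The positive result rests on a device familiar from two-player games: a listener first changes his response to an unused signal, and a speaker then starts to use it (Wärneryd 1993; Skyrms 2012). In a series-parallel graph this can be done recursively.

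Let $H$ be a series-parallel feeder, or one of the pieces in its recursive construction. Its *capacity* is the number of signals if it is a single link. Capacities are multiplied under parallel composition, and their minimum is taken under series composition. The interior players of $H$ determine a map $F_H$ from the signals leaving the source to the signals reaching the sink. The *rank* of a map is the size of its image. By induction, the rank of $F_H$ is at most the capacity.

**Lemma 3** *Let $v$ be the sink of $H$. There is a sequence of unilateral changes by $v$ and the interior players of $H$ after which the rank of $F_H$ equals the capacity. None of these changes alters the output of $v$, viewed as a function of the signals that enter $H$ and those that reach $v$ from outside $H$.*

*Proof.* For a single link there is nothing to do. For a parallel composition, apply the induction hypothesis to each part in turn.

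Suppose that $H_1$ and $H_2$ are joined in series at a player $w$ with strategy $a_w$. Apply the induction hypothesis to both parts. If the rank of $F_H=F_{H_2}\circ a_w\circ F_{H_1}$ is still below both capacities, then $F_{H_2}\circ a_w$ sends two words $y\ne y'$ in the image of $F_{H_1}$ to the same $z$. Moreover, some $z'$ in the image of $F_{H_2}$ is not in the image of $F_H$.

Let $v$ respond to $z'$ as she responds to $z$, for each value of her other signals. Then let $w$ send $y'$ to a preimage of $z'$. Neither change affects the output of $v$, and the rank rises by one. Repeat. □

**Proposition 4** *A solvable game on a tame network has no trap.*

*Proof.* Take a profile whose set $S$ of successful states omits a state $\sigma$. I show that weakly better replies lead to a higher payoff.

Apply Lemma 3 to every feeder. This changes no hub's output in any state. Since the game is solvable, every feeder has capacity at least $M$, and so now has rank greater than $|S|$.

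Next arrange that each hub hears a word in $\sigma$ that she hears in no state of $S$. This is already true of the senders. Treat the other hubs in an order compatible with the links. For a hub $v$, choose a word in the image of her feeder that she does not hear in $S$, and choose a preimage of it. The hubs at the source of the feeder have already been treated. One at a time, they change what they send into the feeder on the word they hear in $\sigma$, until they produce this preimage. This affects neither the states in $S$ nor the words of earlier hubs.

Finally, let each receiver choose $\sigma$ on the word he now hears in $\sigma$. All of $S$ succeeds throughout, and at the end $\sigma$ succeeds as well. Stop at the first increase in payoff. □

## 4 The Bridge Game

The *bridge* has a sender $s$, relays $r_1,r_2$ and a receiver $t$. Its links and their signal sets are
$$s\xrightarrow{A}r_1,\qquad s\xrightarrow{B}r_2,\qquad r_1\xrightarrow{X}r_2,\qquad r_1\xrightarrow{Y}t,\qquad r_2\xrightarrow{Z}t .$$
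The difficulty is that $r_2$ does not know which signal from $Y$ will accompany her own. A change that separates two states in one context may confuse two states in another. The following lemma keeps the accounts.

**Lemma 5** *In any signaling network, let $t$ control a receiver. Call a word occupied if $t$ hears it in a successful state. Suppose that a player upstream of $t$ deviates, that $t$'s word changes in $m$ previously successful states, and that $t$ now hears $m'$ previously unoccupied words. Then the number of successful states changes by at most $m'-m$.*

*Proof.* The act that follows each word of $t$ is unchanged. An occupied word can therefore bring success only to the state that occupied it. Any other word brings success to at most one state. □

A *configuration* of the bridge is a pair of relay strategies $f:A\to X\times Y$ and $g:X\times B\to Z$. It determines a map $F:A\times B\to Y\times Z$ by
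$$F(\alpha,\beta)=(y,g(x,\beta)),\qquad\text{where }(x,y)=f(\alpha).$$
Its rank is the rank of $F$. When $F$ is changed to $F'$, call a word *fresh* if it is in the image of $F'$ but not in that of $F$. Call a word in the image of $F$ *lost* if $F'$ differs from $F$ at all of its $F$-preimages. A configuration is *rigid* if every change of $f$ alone, and every change of $g$ alone, produces more lost words than fresh ones.

**Lemma 6** *For every $\delta>0$ there are signal sets with $|A||B|=|Y||Z|=M$ that admit*

*(a) a rigid configuration of rank $K<\delta M$, and*

*(b) a configuration for which $F$ is a bijection that is altered by every change of $f$ alone or of $g$ alone.*

*Proof.* Choose an integer $d\ge3$ with $3/d<\delta$. Put $h=d^2+2d-1$ and $|B|=d^3$.

*The set $Z$.* Let $Z$ be the disjoint union of two *halves* $Z_1,Z_2$ and of *petals* $P_1,\dots,P_{d^3}$. Each petal has $d^2-1$ elements. The half $Z_e$ consists of *markers* $z_{e,1},\dots,z_{e,d^3}$ and of $d$ *cores* $C_{e,i}$, indexed by residues $i$ modulo $d$. Each core has $d^3-d^2$ elements. Thus $|Z_e|=d^4$ and $|Z|=hd^3$.

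*The set $X$ and the map $g$.* The elements of $X$ are subsets of $Z$ of size $d^3$. First, there are $2d$ *tiles*, obtained by partitioning each half into $d$ equal parts. Second, there are $4d^3$ *flowers*
$$x(e,i,j)=C_{e,i}\cup\{z_{e,j}\}\cup P_j,\qquad i\equiv j\text{ or }j+1\pmod d .$$
Each element of $Z$ lies in at most $2d^2+1\le d^3$ of these sets. By König's (1916) theorem, a bipartite graph of maximum degree $D$ has a proper edge coloring with $D$ colors. Color the incidence graph of $X$ and $Z$ with the elements of $B$, and let $g(x,\beta)$ be the element joined to $x$ by color $\beta$. Then $g(x,\cdot)$ is a bijection from $B$ to $x$, and
$$g(x,\beta)\ne g(x',\beta)\quad\text{whenever }x\ne x'. \tag{1}$$

*The sets $Y,A$ and the map $f$.* Each $y\in Y$ labels a family of sets from $X$, called its *row*. There is one *full* row for each flower $x(e,i,j)$. It consists of

- that flower;
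- for each $j'\ne j$, the flower $x(e,i',j')$, where $i'\equiv j'$ unless $j'\equiv i$, in which case $i'\equiv j'+1$;
- the $d$ tiles of the other half.

A full row covers $Z$. Its designated flower, and each of its tiles, is disjoint from all other members. Every flower in it has a petal and a marker to itself. There are also $4d^3(d-1)$ *thin* rows, each consisting of the $2d$ tiles. In every row, then, each member has at least $d^2$ elements that belong to no other member.

Let $A$ be the set of pairs $(x,y)$ with $x$ in row $y$, and let $f$ be the inclusion map. Then $|Y|=4d^4$ and
$$|A|=4d^3(d^3+d)+4d^3(d-1)\,2d=h|Y| .$$
Hence $|A||B|=|Y||Z|$. The image of $F$ consists of the pairs $(y,z)$ such that row $y$ covers $z$. A fraction $1/d$ of the rows are full, and a thin row covers a fraction $2d/h$ of $Z$. So $K/M\le 1/d+2d/h<3/d$.

*Rigidity.* Suppose that $f$ is changed. For each $\alpha$ at which it changes, $F(\alpha,\beta)$ changes for every $\beta$, by (1). So at least $d^2$ words are lost whose only preimage has first coordinate $\alpha$. The new value of $f(\alpha)$ produces no fresh word if its row is full. If its row is thin, it produces at most $d^2-1$, since only a petal can lie outside the two halves.

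Suppose that $g$ is changed. A changed entry $(x,\beta)$ produces at most one fresh word in each thin row containing $x$, and none in full rows. It loses a word in each row in which $x$ is disjoint from the other members. These include all thin rows containing $x$ and at least one full row.

In both cases the lost words just counted have unique preimages, so different changed entries account for different words. Summing over the changed entries proves (a).

For (b), split $X$ into $h$ nonempty groups and $Z$ into $h$ blocks of size $d^3$. For the signals $x$ in the $i$th group, let the maps $g(x,\cdot)$ be distinct bijections onto the $i$th block. Pair each $y$ with one signal from each group, in such a way that every signal is used. This is possible because $|Y|\ge|X|$. Let $f$ enumerate these $h|Y|$ pairs. Then $F$ is a bijection. Every entry of $g$ is used, and distinct signals $x$ have distinct maps $g(x,\cdot)$, so any change of $f$ or of $g$ alters $F$. □

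**Proposition 7** *For every $\delta>0$ there is a solvable game on the bridge, with equiprobable states, that has a trap with payoff below $\delta$.*

*Proof.* Take the signal sets of Lemma 6 and $M$ states. The game is solvable by (b). Consider the nonempty set of profiles that have the rigid configuration and $K$ successful states. Neither the sender nor the receiver can raise the number of successes above the rank $K$. Every word in the image is occupied, so by Lemma 5 any change by a relay lowers the payoff. The set is therefore closed under weakly better replies, and contains a trap. □

This game has signaling systems that are strict equilibria, again by Lemma 6(b). The trap contains no strict equilibrium, since the sender loses nothing by changing her signals in an unsuccessful state. So the game is not a weakly better reply game in the sense of Huttegger et al. (2013).

## 5 The Fork Game

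The *fork* has a sender $s$, a relay $r$ and two receivers $t_1,t_2$. The sender is linked to the other three players, and the relay is linked to both receivers. The paths to either receiver form a series-parallel graph, but the relay is shared.

**Proposition 8** *There is a solvable game on the fork, with equiprobable states, that has a trap.*

*Proof.* Take $M=630$ states and the following numbers of signals:
$$s\xrightarrow{102}r,\qquad r\xrightarrow{14}t_1,\qquad s\xrightarrow{45}t_1,\qquad r\xrightarrow{90}t_2,\qquad s\xrightarrow{7}t_2 .$$
Each receiver has exactly 630 possible words. A strategy of $r$ is a list of 102 edges between 14 *left* vertices and 90 *right* vertices. The sender's signal to $r$ places each state on an edge. A set of states can be made to succeed exactly when it can be placed with at most 45 states at each left vertex and at most 7 at each right vertex.

Number the states $0,\dots,629$, and place $\sigma$ on the edge $(\lfloor\sigma/45\rfloor,\lfloor\sigma/7\rfloor)$. The edge changes at 13 multiples of 45 and at 89 multiples of 7, and 315 is the only number counted twice. So 102 edges suffice, and the game is solvable.

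Now let $r$ use a graph with the following two components.

The first has two left vertices. Each is joined to six right vertices of its own and to one common right vertex. This component carries at most 90 states. The bound is attained by putting 7 on each private edge and 3 on each of the other two. Whenever it is attained, every edge carries at least $45-6\cdot7=3$ states.

The second has eleven left vertices, each joined to a separate group of seven right vertices. A twelfth left vertex is joined to one *connector* in each group. This component carries at most $77\cdot7=539$ states. The bound is attained if each connector takes 4 states from the twelfth vertex and 3 from its other neighbor, and all other edges carry 7. Whenever it is attained, each right vertex carries 7 states. Each left vertex then carries 44 or 45, because $12\cdot45=540$. The two edges at a connector therefore carry 2 and 5 states, or 3 and 4.

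Together the components have 14 left vertices, 90 right vertices and $14+88=102$ edges. They allow at most 629 successes. Consider the profiles with this strategy of $r$ and 629 successes. Every edge carries at least two successful states, and each receiver has one unoccupied word. By Lemma 5, any change by $r$ lowers the payoff. So these profiles form a set closed under weakly better replies, which contains a trap. □

## 6 Tame Networks

The two examples account for all networks that are not tame. The result also has an evolutionary reading. A *strict equilibrium set* is a nonempty set of mixed profiles such that every unilateral deviation from a member either lowers the deviator's payoff, or leaves it unchanged and leads to another member. Balkenborg and Schlag (2007) relate these sets to asymptotic stability under the replicator dynamics.

**Theorem 9** *For a signaling network the following are equivalent.*

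1. *The network is tame.*
2. *No solvable game on it has a trap.*
3. *Probe and adjust learns to signal in every solvable game on it.*
4. *In every solvable game on it, all members of all strict equilibrium sets have payoff 1.*

*Proof.* Proposition 4 and Lemma 2(a) give $1\Rightarrow2\Rightarrow3$.

The mixed profiles supported within a given trap form a strict equilibrium set, so $4\Rightarrow2$. Conversely, take a member of a strict equilibrium set. Replacing its strategies one at a time by pure strategies in their supports gives a pure member with the same payoff. Weakly better replies from there stay in the set and preserve the payoff. If there is no trap, they can reach a signaling system. So $2\Rightarrow4$.

For $3\Rightarrow1$, suppose that the network is not tame.

*Case 1: no relay is shared, but the feeder of some hub $v$ is not series-parallel.* An acyclic graph with one source and one sink is series-parallel if and only if it contains no subdivision of the bridge (Duffin 1965; Valdes et al. 1982). Take such a subdivision in the feeder, with branch vertices $s,r_1,r_2,t$. The vertex $s$ may be the merged source.

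Use $M$ equiprobable states, and give the links on each of the five paths the corresponding signal set from Lemma 6. Choose a path from the source of the feeder to $s$ and a path from $t$ to $v$. By acyclicity they meet the subdivision only at $s$ and $t$. Choose also one path through each other feeder. Give the links on all these additional paths $M$ signals, and make the remaining links silent. Each hub in turn can be told the state, so the game is solvable. Moreover, $t$ controls a receiver.

Let $\alpha$ and $\beta$ be the signals that reach $r_1$ and $r_2$ along the paths from $s$. Composing strategies along the other three paths gives a configuration $(f,g)$. One player can change at most one of $f$ and $g$. A player who does so leaves $\alpha$ and $\beta$ unchanged in every state, since she can reach other hubs only through $v$. The proof of Proposition 7 therefore applies to the profiles with the rigid composite configuration and $K$ successes. It yields a trap whose payoff can be made arbitrarily small.

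At a signaling system, $t$ hears all $M$ of her words. The relay who sends her the signal from $Y$ can shift it cyclically. Every state then produces the word of another state, and the payoff is 0. By Lemma 2(b), statement 3 fails.

*Case 2: some relay is shared.* Order the players compatibly with the links, and let $r$ be the last shared relay. She has paths $W_1,W_2$ to distinct hubs $v_1,v_2$ with no hubs in their interiors. They meet only at $r$, since another common vertex would be a later shared relay.

Let $D$ be the set of players who can be reached from a sender without visiting $r$. It contains every hub: if all paths from the senders to some hub visited $r$, then $r$ would be a hub too. Let $t_i$ be the first vertex of $W_i$ in $D$, and number the paths so that $t_1$ precedes $t_2$.

For each member of $D$ other than a sender, choose an incoming link that starts in $D$. For the vertices after $t_i$ on $W_i$, choose the link on $W_i$. Choose also a link into $r$. By acyclicity it starts in $D$.

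Use 630 equiprobable states. Give the chosen links into $r,t_1,t_2$ respectively 102, 45 and 7 signals, and give the other chosen links 630. Give the links of $W_1$ up to $t_1$ 14 signals, and those of $W_2$ up to $t_2$ 90. These last links start outside $D$, so the assignments do not conflict. Make all remaining links silent. The code from Proposition 8 lets each member of $D$ in turn learn the state, so the game is solvable. Each $t_i$ controls a receiver through $v_i$.

Composing strategies from $r$ to $t_1$ and $t_2$ gives a list of 102 edges. Consider the profiles with 629 successes in which this list is the two-component graph of Proposition 8. A deviation that changes the list leaves the signals on the chosen links into $r$ and $t_1$ unchanged. If it changes a left endpoint, Lemma 5 at $t_1$ shows that the payoff falls. Otherwise the words of $t_1$ are unchanged, and hence so are the signals on the chosen link into $t_2$. Lemma 5 at $t_2$ then shows that the payoff falls. So there is a trap.

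At a signaling system, the relay before $t_1$ on $W_1$ can reduce the payoff to 0 by a cyclic shift. By Lemma 2(b), statement 3 fails. □

With one sender and one receiver, the contrast between the two kinds of network is as sharp as possible.

**Corollary 10** *Consider a network with one sender and one receiver. If it is series-parallel, probe and adjust learns to signal in every solvable game on it. If not, then for every $\delta>0$ there is a solvable game on it in which profiles with payoff below $\delta$ have positive probability under every limit distribution.*

*Proof.* The first claim follows from Theorem 9. For the second, take a trap with payoff below $\delta$ from Case 1. By $(*)$, from any profile $R$ can make the sender or the receiver constant. If the sender is constant, always choosing a most probable state is a weakly better reply for the receiver. Once the receiver is constant, the trap can be reached as in Lemma 2. Now use $\pi=\pi RQ^\infty$. □

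## 7 Chains of Bridges

Corollary 10 says that very bad traps can be stochastically stable in the sense of Young (1993). It leaves open whether they carry much weight. Since the rigid configuration is so special, one might expect the players hardly ever to find it.

A *chain of $L$ bridges* is the series composition of $L$ copies of the bridge. One badly configured bridge limits the whole chain, and a long chain offers many opportunities for this to happen.

**Theorem 11** *Fix $0<q<1$. For every $\delta>0$ there is a game on a chain of bridges with the following properties.*

1. *Some signaling system is a strict Nash equilibrium.*
2. *For all sufficiently small $\varepsilon$ and every initial profile, $\lim_{n\to\infty}\mathbb E\,u(a_n)<\delta$.*

The proof is in the appendix. The idea is that the same drift that permits progress also prepares its end. To communicate one more state, the players must open a path for it through the entire chain. They usually wait a long time for this, and meanwhile the bridges drift. When the path opens, a positive fraction of them are in a configuration that works for the present but will later lock. This remains true at each increase in payoff, until those bridges do lock. Mistakes do not help. A bounded number of them leaves many bad bridges in place, and a fixed proportion of them restart the whole process.

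## 8 Conclusion

Whether probe and adjust can be relied on to find a perfect code is decided by the shape of the network. On tame networks, every improvement can be prepared by harmless local changes. On all others, there are solvable games in which the players can become so well adapted to an imperfect code that no sequence of such changes frees them.

The series-parallel condition has a precedent in routing games. Milchtaich (2006) shows that it characterizes the undirected two-terminal networks that are immune to Braess's paradox. There inefficiency comes from conflicting interests, whereas here interests coincide. Network coding (Ahlswede et al. 2000) asks when good codes exist. Theorem 9 takes their existence for granted and asks when unilateral changes can find them.

The negative results do not apply to all payoff-based learning. The safe experimentation rule of Marden et al. (2009) finds the optimum in identical interest games, but its players remember the best payoff they have ever received.

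Several limits should be kept in view. The characterization quantifies over all signal sets, including silent links, so particular games on a network that is not tame may still be learned. Senders with only partial information about the state are not covered. The games in Theorem 11 are very large, and the proof uses a nearly uniform prior under which distinct sets of states have distinct probabilities. Finally, all results concern expected payoffs and the limit of small probe rates, and they give no bound on the speed of learning.

## Appendix: Proof of Theorem 11

Take the signal sets of Lemma 6, with $K<\delta M/2$. Choose a prior under which distinct sets of states have distinct probabilities and any $K$ states have total probability below $\delta/2$. Almost every prior near the uniform one will do.

Form a chain of $L$ such bridges. Its *junctions* are $j_0,\dots,j_L$, where $j_0$ is the sender, $j_L$ is the receiver, and bridge $\ell$ lies between $j_{\ell-1}$ and $j_\ell$. Each junction has $M^M$ strategies, and $N=3L+1$. Using Lemma 6(b) in each bridge, with suitable bijections at the junctions, gives a signaling system that is a strict equilibrium.

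Only $L$ varies from now on. The letter $\kappa$ denotes positive constants that do not depend on $L$ and may change from line to line.

To study $Q^\infty$, run the single-probe process in continuous time. Each player receives uniformly random *proposals* at rate 1. She accepts improvements, accepts ties with probability $1-q$, and rejects the rest. The transition matrix of this process tends to $Q^\infty$.

### Local states

Let $S$ be a set of $k\ge1$ states, and write $F_c$ for the map of a configuration $c$. A *local state* is a pair $(c,w)$, where $w:S\to A\times B$ and $F_c\circ w$ is injective. Local states $(c,w)$ and $(c',w')$ are *adjacent* if

- either $c=c'$, or $w=w'$ and the configurations differ in one relay's strategy; and
- $F_c(w(\sigma))=F_{c'}(w'(\sigma'))$ only if $\sigma=\sigma'$.

A connected component of this graph is *dead* if all its configurations have rank $k$.

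For $k=K$, the rigid configuration gives a dead component. Indeed, a move to an adjacent local state with another configuration would send each state on a lost word to a different fresh word, and there are too few of these.

Let $K_0\le K$ be the least $k$ for which a dead component exists, and fix a configuration $c^*$ that occurs in one. It has rank $K_0$. When $k=K_0$, every local state with configuration $c^*$ lies in a dead component, since any two of them are equal or adjacent after a permutation of $S$.

Call a profile *$\gamma$-rich* if at least $\gamma L$ of its bridges have configuration $c^*$.

Let $\Omega_S$ be the set of profiles at which all states in $S$ succeed. Such a profile gives each bridge a local state, with $w$ recording its inputs in the states of $S$. The *drift process* on $\Omega_S$ accepts each proposal that stays in $\Omega_S$ with probability $1-q$, and rejects all others. Its rates are symmetric.

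**Lemma 12** *Let $\Omega$ be a communicating class of the drift process, and let $\lambda$ be uniform on $\Omega$.*

*(a) Under $\lambda$, each bridge has a local state that is uniform on one component. Each junction's response to each word not heard in $S$ is uniform. All these variables are independent.*

*(b) For large $L$, from any start in $\Omega$, the law of the drift process at any time $\tau\ge L^2$ lies between $\lambda/2$ and $2\lambda$.*

*Proof.* The local states determine each junction's responses to the $k$ words she hears in $S$. Call the list of her other $M-k$ responses, in a fixed order of words, her *free table*. Profiles in $\Omega_S$ correspond bijectively to choices of local states and free tables.

A move within $\Omega_S$ leaves each local state fixed or replaces it with an adjacent one. Only a bridge that contains the mover or lies downstream of her can be affected. The map from its outputs to acts is unchanged, and this gives the second condition for adjacency.

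Conversely, bridge $\ell$ can be moved from $(c,w)$ to any adjacent $(c',w')$. First $j_\ell$ changes her free table so that she treats $F_{c'}(w'(\sigma))$ as she treats $F_c(w(\sigma))$, for each $\sigma\in S$. Adjacency makes this consistent. Then $j_{\ell-1}$ or the relevant relay makes the change. Only the local state of bridge $\ell$ and the free table of $j_\ell$ are altered. Free tables can be changed at will, so (a) follows.

For (b), treat the free table of $j_0$ as coordinate 0. Treat the local state of bridge $\ell$, together with the free table of $j_\ell$, as coordinate $\ell$. Since $\lambda$ is a product measure, the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives, for every function $\phi$,
$$\operatorname{Var}_\lambda\phi\le\sum_\ell\mathbb E_\lambda\operatorname{Var}(\phi\mid\text{all coordinates except }\ell).$$
With the other coordinates fixed, the moves that change only coordinate $\ell$ connect its boundedly many values, at rates at least $\kappa$. Each summand is therefore at most a constant times the contribution of those moves to the Dirichlet form. So the spectral gap is at least $\kappa$, and the density at time $\tau$ relative to $\lambda$ differs from 1 by at most $|\Omega|e^{-\kappa\tau}$. Since $\log|\Omega|=O(L)$, this proves (b). □

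### Bad bridges persist

**Lemma 13** *For all $\gamma,\eta>0$ there is $\gamma'>0$ such that, for large $L$, $Q^\infty$ takes every $\gamma$-rich profile to a $\gamma'$-rich profile with probability at least $1-\eta$.*

*Proof.* By the choice of prior, the set of successful states changes only when the payoff rises. Call the intervals between these changes *stages*. There are at most $2^M$ of them. It suffices to prove the assertion for one stage, with the conclusion applied to the first profile of the next stage or, if the stage never ends, to the limiting law. Constants may now depend on $\gamma$.

Let the stage begin at time 0 at a $\gamma$-rich profile with success set $S$. Then $k=|S|\le K_0$. The two relays of a bridge receive no proposal by time $\tau$ with probability $e^{-2\tau}$, independently across bridges. Hence:

$(\dagger)$ For fixed $\tau$, with probability $1-o(1)$ the profile is $(\gamma e^{-2\tau}/2)$-rich throughout $[0,\tau]$.

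*Case 1: $S$ is empty or is not the set of the $k$ most probable states.* In each unit of time the stage ends with conditional probability at least $\kappa$. If $S$ is empty, a constant strategy of the receiver ends it. Otherwise take $\sigma\in S$ and $\sigma'\notin S$ with $p(\sigma')>p(\sigma)$. The sender can treat $\sigma'$ as she treats $\sigma$, which is a tie. Before she moves again, the receiver can change his act on their common word to $\sigma'$, which is an improvement. Moves of other players within the stage do not interfere with this. So for a large fixed $\tau$ the stage ends by time $\tau$ with probability at least $1-\eta/2$, and $(\dagger)$ applies.

In the remaining cases $S$ consists of the $k\ge1$ most probable states, so an improvement requires at least $k+1$ successes. Run the drift process from the same profile, with the same proposals and tie-breaking. The two processes agree until the stage ends. Let $\Omega$ and $\lambda$ be as in Lemma 12.

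*Case 2: $k=K_0$.* At least two bridges lie in dead components, and so have rank $k$ throughout $\Omega$. No single player can produce $k+1$ successes. The stage never ends, and its limiting law is $\lambda$. Under $\lambda$, the bridges that began in $c^*$ are independently in $c^*$ with probability at least $\kappa$. The assertion follows from the Chernoff bound.

*Case 3: $k<K_0$.* Let $E\subseteq\Omega$ be the set of profiles at which some player has a strategy, possibly her current one, with payoff above $p(S)$. The stage can end only from a profile in $E$. For a sufficiently small $\gamma''>0$, let $U$ be the set of profiles that are not $\gamma''$-rich. I first show that
$$\lambda(E)>0\qquad\text{and}\qquad\lambda(E\cap U)\le e^{-\kappa L}\lambda(E). \tag{2}$$

Call an output of a bridge *free* if no state of $S$ produces it. Let $m_\ell$ be the fraction of inputs that bridge $\ell$ maps to free outputs. It depends only on the local state, and it is at least $1/M$ when the rank exceeds $k$. Since no component is dead, $\mathbb E_\lambda m_\ell\ge\kappa$.

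Fix a state outside $S$. Given the local states, it produces a free output in every bridge with probability $\prod_\ell m_\ell$. In that event the receiver can make it succeed along with $S$. Thus
$$\lambda(E)\ge\prod_\ell\mathbb E_\lambda m_\ell>0 .$$

Conversely, suppose that a player can produce $k+1$ successes. Choose $i$ so that she is $j_{i-1}$, $j_i$ or a relay of bridge $i$. If $i>1$, the map from states to outputs of bridge $i-1$ has rank above $k$. If $i<L$, so does the map from inputs of bridge $i+1$ to outputs of bridge $L$. A trajectory that meets the trajectory of a state in $S$ follows it from then on. Hence some state has free outputs in all bridges before $i$, and, if $i<L$, some input of bridge $i+1$ has free outputs in all bridges after $i$. These events involve different free tables. A union bound gives
$$\lambda(E\cap U)\le M^2\sum_{i=1}^L\mathbb E_\lambda\Big[\mathbf 1_U\prod_{\ell\ne i}m_\ell\Big].$$

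Reweight $\lambda$ in proportion to $\prod_{\ell\ne i}m_\ell$. The local states remain independent. Each bridge that began in $c^*$ is still in $c^*$ with probability at least $\kappa$, because $c^*$ has rank above $k$. For small $\gamma''$, the Chernoff bound gives $U$ reweighted probability at most $e^{-\kappa L}$. The $i$th summand is therefore at most $e^{-\kappa L}\prod_{\ell\ne i}\mathbb E_\lambda m_\ell$. Since $\mathbb E_\lambda m_i\ge\kappa$, (2) follows for large $L$.

Put $T=L^4/\lambda(E)$. There are four possibilities for the time at which the stage ends.

*By time 1.* Then $(\dagger)$ applies.

*Between 1 and $L^2$.* This has probability $o(1)$. Fix an integer $n$ with $1\le n\le L^2$. Except with probability $e^{-\kappa L}$, at least $\kappa L$ junctions receive exactly one proposal in $[n-1,n)$ and none in $[n,n+1]$. Condition on the times of all players' proposals. While the stage lasts, each of these proposals has conditional probability at least $(1-q)M^{-M}$ of being an accepted strategy of rank $k$ that agrees with the current one on the words heard in $S$. So, except with probability $e^{-\kappa L}$, either the stage has ended before $n$, or two junctions have rank $k$ throughout $[n,n+1]$. In neither case does the stage end in that interval. Sum over $n$.

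*Between $L^2$ and $T$.* By Lemma 12(b), the expected number of proposals in this interval that find the drift process in $E\cap U$ is at most $2NT\lambda(E\cap U)$. By (2) this is $o(1)$. So, up to an event of probability $o(1)$, a stage that ends in this interval ends from a $\gamma''$-rich profile. The last move changes at most one configuration.

*After $T$.* This has probability $o(1)$. From any profile of the stage, the drift process is in $E$ after time $L^2$ with probability at least $\lambda(E)/2$. If the stage is still running then, the next proposal arrives within one unit of time and ends it with probability at least $\kappa/L$. Each interval of length $L^2+1$ thus ends the stage with conditional probability at least $\kappa\lambda(E)/L$. The probability of surviving until $T$ is at most $e^{-\kappa L}$. □

### Bad bridges are created

Call a profile *blank* if some junction $j_\ell$ with $\ell\ge L/2$ has a constant strategy.

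**Lemma 14** *For every $\eta>0$ there is $\gamma>0$ such that, for large $L$, $Q^\infty$ takes every blank profile to a $\gamma$-rich profile with probability at least $1-\eta$.*

*Proof.* Choose $\tau>0$ with $e^{-\tau}>1-\eta/3$. With probability $e^{-\tau}$ the constant junction receives no proposal by time $\tau$. Given this, all proposals upstream of her are ties. The bridges upstream of her are then independently in $c^*$ at time $\tau$, each with probability at least $\kappa$. Apply the Chernoff bound, and then Lemma 13. □

### Completion of the proof

Under $R$, with probability at least $\kappa$, two junctions in the second half of the chain probe constant strategies consecutively, in the order required by $(*)$. Hence, from every profile, $R$ leads to a blank profile with probability at least some $\rho\in(0,1)$ that does not depend on $L$. Write
$$R=\rho R_1+(1-\rho)R_2,$$
where $R_1$ and $R_2$ are transition matrices, $R_1$ always leads to a blank profile, and $R_2$ changes at most two strategies.

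Let $\pi$ be a limit distribution. Iterating Lemma 1 gives, for every $n$,
$$\pi=\sum_{i=0}^{n-1}\rho(1-\rho)^i\,\pi R_1Q^\infty(R_2Q^\infty)^i+(1-\rho)^n\,\pi(R_2Q^\infty)^n .$$
Fix $n$ with $(1-\rho)^n<\delta/4$. Apply Lemma 14 once and Lemma 13 at most $n-1$ times, each time with $\eta=\delta/(4n)$. Note that $R_2$ takes a $\gamma$-rich profile to a $(\gamma/2)$-rich one when $L$ is large. It follows that, for large $L$, each distribution $\pi R_1Q^\infty(R_2Q^\infty)^i$ with $i<n$ gives probability at least $1-\delta/4$ to profiles with a bridge in $c^*$. So $\pi$ gives these profiles probability above $1-\delta/2$.

At such a profile at most $K_0\le K$ states succeed, and the payoff is below $\delta/2$. Hence $\mathbb E_\pi u<\delta$. The required size of $L$ does not depend on $\pi$ or on the initial profile. Fix such an $L$. There are finitely many initial profiles, so by compactness $\mathbb E_{\mu_\varepsilon}u<\delta$ for all of them once $\varepsilon$ is sufficiently small. □
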